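\documentclass[letterpaper,12pt]{article}
\title{\bf The Least Maximum Likelihood Degree\\ of a Smooth Hypersurface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{pr}[thm]{Problem}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\ML}{\operatorname{MLdeg}}
\newcommand{\pH}{{}^{p}\!H}

\begin{document}

\maketitle

\begin{abstract}
Ho\c sten, Khetan and Sturmfels bounded the maximum likelihood (ML) degree
of a hypersurface of degree $d$ in $\pp^n$ by $d+d^2+\cdots+d^n$.
We study how far below this bound a smooth hypersurface can lie, in
arbitrary coordinates and for $n \geq 2$. If $d \geq 3$, the ML degree is
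at least $(d-2)\bigl(d-1-\frac{1}{d-1}\bigr)^{n-1}$. For fixed $n$,
examples over $\cc$ match the two leading terms of this bound in $d$.
For smooth quadrics the least ML degree is exactly $\lfloor n/2 \rfloor$.
\end{abstract}

\section{Introduction}

Let $V \subset \pp^n$ be a projective variety, viewed as a statistical
model with probabilities $p_0,\ldots,p_n$, and set $p_+ = p_0+\cdots+p_n$.
The {\em ML degree} $\ML(V)$ is the number of complex critical points of
$p_0^{u_0}\cdots p_n^{u_n}/p_+^{u_0+\cdots+u_n}$, for generic data $u$,
on the smooth part of $V$ outside the arrangement
$\mathcal{H} = \{p_0 \cdots p_n \, p_+ = 0\}$. It was introduced in
\cite{CHKS, HKS}. By \cite[Theorem 5]{HKS}, a hypersurface of degree $d$
satisfies
\begin{equation}
\label{upper}
\ML(V) \,\,\leq\,\, d+d^2+\cdots+d^n,
\end{equation}
with equality in the generic case. The same paper shows that special
coordinates can do much better. It exhibits smooth conics of ML degrees
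$6$, $3$, $2$ and $1$, and it asks which models have ML degree one.
Our question is how much of (\ref{upper}) can be saved in this way.

Here is an example. A loaded die with faces $0,1,\ldots,n$ is rolled $d$
times, and a player wins if the largest outcome has the same parity as
$n$. We wish to estimate the die under the constraint that the winning
probability is a given number $c \in (0,1)$. With $x_i = p_0+\cdots+p_i$,
the model is the smooth hypersurface
\begin{equation}
\label{die}
x_n^d - x_{n-1}^d + \cdots + (-1)^n x_0^d \,\,=\,\, c\, x_n^d .
\end{equation}
For ten rolls of a six-sided die, the bound (\ref{upper}) is $111110$,
while the ML degree is $73810$ (Example \ref{dieex}). A linear change of
coordinates over $\cc$ lowers it to $53955$ (Proposition \ref{fermat}).
We shall see that no smooth hypersurface of degree ten in $\pp^5$ has
ML degree below $49944$.

Let $\mu(n,d)$ denote the least ML degree of a smooth complex hypersurface
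of degree $d$ in $\pp^n$. Nothing is assumed about its position relative
to $\mathcal{H}$.

\begin{thm} \label{main}
Let $n \geq 2$ and $d \geq 3$, and put $a = d-1$. Then
$$ (a-1)\Bigl(a-\frac{1}{a}\Bigr)^{n-1} \,\,\leq\,\, \mu(n,d)
\,\,\leq\,\, a^n - a^{n-1} + 3a^{n-2}. $$
\end{thm}

The left side is at least $a^n-a^{n-1}-(n-1)a^{n-2}$, so
$\mu(n,d) = a^n-a^{n-1}+O(na^{n-2})$. For fixed $d \geq 3$, the number
$\mu(n,d)$ grows exponentially in $n$, at a rate between
$d-1-\frac{1}{d-1}$ and $d-1$. We do not determine the exact rate.
For instance, every smooth cubic has ML degree at least $(3/2)^{n-1}$.
Quadrics behave differently: the generic value $2^{n+1}-2$ can be brought
down to a linear one.

\begin{thm} \label{quadrics}
For all $n \geq 2$ we have $\mu(n,2) = \lfloor n/2 \rfloor$. The minimum
is attained by a real quadric that meets the open probability simplex.
\end{thm}

The following consequence bears on \cite[Problem 13]{HKS}.

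\begin{cor}
For each $m$, only finitely many pairs $n,d \geq 2$ admit a smooth
hypersurface of ML degree at most $m$. For $m=1$, these pairs are
$(n,d) = (2,2)$ and $(3,2)$.
\end{cor}

The closest earlier result concerns $n=2$. Huh and Sturmfels
\cite[Theorem 1.1]{HS} show that a smooth plane curve has ML degree
$d^2-3d+\#(V \cap \mathcal{H})$, which is more precise than Theorem
\ref{main} in that case. They also bound the ML degree of a smooth real
variety below by its number of bounded regions \cite[Remark 1.9]{HS},
a number which depends on the coordinates. Fermat hypersurfaces in the
standard coordinates are treated in \cite{AAGL, Wang}, and the effect of
scaling toric varieties in \cite{Toric}. Huh \cite{Huh14} characterized
ML degree one by Horn uniformization. To our knowledge, no lower bound
that grows with $n$ and holds for all smooth hypersurfaces of a given
degree was known. Our lower bound for $d \geq 3$ also applies to the
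toric polar degree of Fassarella, Medeiros and Salom\~ao \cite{FMS}.

Section 2 translates the problem into Euler characteristics. Section 3
contains the examples for $d \geq 3$, and Section 4 settles the case of
quadrics. In Section 5 we prove an elementary inequality for Legendre
transforms. Section 6 combines it with an induction on perverse sheaves,
which removes one coordinate at a time and loses at most a fraction
$1/a^2$ of the count at each step.

\section{Euler Characteristics}

We write $\chi(X,K)$ for the Euler characteristic of a constructible
complex $K$ of $\cc$-vector spaces on a complex variety $X$. It agrees
with the compactly supported Euler characteristic, so it is additive in
$X$ and can be computed fiber by fiber. We use two known results.

\begin{enumerate}
\item[(E1)] If $V$ is smooth, then
$\ML(V) = (-1)^{\dim V}\chi(V \setminus \mathcal{H})$ \cite{Huh13}.
\item[(E2)] A perverse sheaf $P$ on a torus $T$ has $\chi(T,P) \geq 0$
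\cite{FK, GL}. If $P$ is simple and $\chi(T,P)=0$, then the support of $P$
is invariant under a nontrivial one-parameter subgroup of $T$
\cite{GL, LMW}.
\end{enumerate}
If $Z \subset T$ is a closed local complete intersection of pure dimension
$k$, then $\cc_Z[k]$ is perverse, and hence $(-1)^k\chi(Z) \geq 0$.

Let $g$ be a form of degree $d$ on a vector space $W$ of dimension $m$,
and let $L$ be a list of linear forms on $W$. We define
$$ q(g,L) \,\,=\,\, (-1)^{m-1} \,\chi\bigl(\{\, p \in W \,:\, g(p)=1
\hbox{ and } \ell(p) \neq 0 \hbox{ for all } \ell \in L \,\}\bigr). $$
If $L$ spans $W^*$, then this set is smooth and closed in a torus, and the
$d$-th roots of unity act freely on it. In that case $q(g,L)$ is a
nonnegative multiple of $d$. For any nonzero $\ell \in L$, additivity gives
\begin{equation}
\label{delres}
q(g,L) \,\,=\,\, q(g,L \setminus \ell) \,+\,
q(g|_{\ell=0}, L \setminus \ell).
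\end{equation}
Throughout, we set $N = n+1$ and $a=d-1$. The two lists of interest are
$\mathcal{A} = (p_0,\ldots,p_n,-p_+)$ and $\mathcal{B} = (p_0,\ldots,p_n)$.

\begin{prop} \label{euler}
If $V = \{g=0\} \subset \pp^n$ is a smooth hypersurface of degree $d$,
where $n,d \geq 2$, then
$$ q(g,\mathcal{A}) \,=\, d \cdot (\ML(V)+1) \qquad \hbox{and} \qquad
q(g,\mathcal{B}) \,\leq\, d \cdot \ML(V). $$
\end{prop}

\begin{proof}
The set $\{g=1\}$ is a $d$-fold cover of $\pp^n \setminus V$. The equation
follows from (E1) and $\chi(\pp^n \setminus \mathcal{H}) = (-1)^n$.
Likewise, $q(g,\mathcal{B}) = d(-1)^{n-1}\chi(V \cap T)$, where $T$ is the
torus of $\pp^n$. Therefore
$$ \ML(V) - q(g,\mathcal{B})/d \,\,=\,\,
(-1)^{n-2}\chi(V \cap T \cap \{p_+=0\}), $$
and this is nonnegative by (E2).
\end{proof}

\section{Hypersurfaces with Few Critical Points}

Our examples are diagonal hypersurfaces placed so that many of the
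hyperplanes in $\mathcal{H}$ cut them in cones. Suppose that $g$ is a form
on $\cc^N$ and that, for each $S \subset L$, its restriction to the common
kernel of $S$ is diagonal with $o(S)$ nonzero terms. On that kernel,
$\{g=1\}$ has Euler characteristic $1-(-a)^{o(S)}$. For nonempty $L$,
inclusion-exclusion gives
\begin{equation}
\label{incl}
q(g,L) \,\,=\,\, \sum_{S \subset L} (-1)^{N-|S|}(-a)^{o(S)} .
\end{equation}

Take $g = \sum_{i=0}^n (-1)^i x_i^d$, fix a $d$-th root of unity
$\zeta \neq 1$, and consider the forms
\begin{equation}
\label{forms}
x_0-x_1,\,\, \ldots,\,\, x_{n-1}-x_n, \qquad
x_0 - \zeta x_1, \qquad x_n - \zeta x_{n-1}.
\end{equation}
These $n+2$ forms span the dual space, and their unique linear relation
involves all of them. After scaling, we may therefore take them to be
$p_0,\ldots,p_n,-p_+$. The resulting hypersurface $V = \{g=0\}$ is smooth.
It need not be real.

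\begin{prop} \label{fermat}
The ML degree of $V$ is $a^2-a+2$ if $n=2$. For $n \geq 3$, it is
$$ a^n - a^{n-1} + 2a^{n-2} - 1 + \sum_{k=0}^{n-4} a^k . $$
\end{prop}

\begin{proof}
Regard (\ref{forms}) as the edges of a path on $0,1,\ldots,n$, together
with two extra edges parallel to the first and the last edge. A subset $S$
divides the vertices into intervals, its connected components. The term of
$S$ in (\ref{incl}) is a product over these intervals. On an interval that
is a tree, one variable remains and all $x_i^d$ agree. Its factor is $a$ if
its size is odd, and $-1$ if its size is even. On any other interval all
$x_i$ vanish. The factor is then $1$ if there is one double edge, and $-1$
if there are two.

The generating function for one interval without extra edges is
$A = (az-z^2)/(1-z^2)$. For a sequence of such intervals it is
\begin{equation}
\label{seq}
\frac{1}{1-A} \,\,=\,\, \frac{1-z^2}{1-az}.
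\end{equation}
An end interval that contains exactly one extra edge contributes
$$ (A-az) + \frac{z^2}{1-z} \,\,=\,\, \frac{dz^3}{1-z^2}. $$
There are four subsets in which both extra edges lie in the same interval.
Their total $\epsilon$ is $d$ for odd $N$ and $0$ for even $N$. Hence
$q(g,\mathcal{A}) - \epsilon$ is the coefficient of $z^N$ in
$$ \Bigl(1+\frac{dz^3}{1-z^2}\Bigr)^{2} \frac{1-z^2}{1-az}
\,\,=\,\, \Bigl(1-z^2+2dz^3+\frac{d^2z^6}{1-z^2}\Bigr)\frac{1}{1-az}. $$
Dividing by $d=a+1$ and applying Proposition \ref{euler}, we find
$$ \ML(V)+1 \,=\, a^n-a^{n-1}+2a^{n-2}
+(a+1)(a^{n-5}+a^{n-7}+\cdots)+\epsilon/d, $$
where only nonnegative exponents are included. This is the assertion.
\end{proof}

For $a \geq 2$, this proves the upper bound in Theorem \ref{main}.

\begin{ex} \label{dieex}
For the die model (\ref{die}), the linear forms are the edges of the path
together with $x_0$ and $x_n$. The two subsets that contain $x_0$ and all
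edges cancel in (\ref{incl}). In the others, an optional first interval
that is set to zero by $x_0$ contributes $1/(1-z)$. The last interval has
factor $1$ if $x_n \in S$. Otherwise it has factor $a$, whatever its size,
because $c \neq 0,1$. It thus contributes $dz/(1-z)$. Multiplying these
two series by (\ref{seq}) and extracting the coefficient of $z^N$ gives
$$ \ML(V) \,\,=\,\, d\,(1+a+\cdots+a^{n-1}). $$
So the growth rate $d-1$ also occurs for models in the probability
simplex. \qed
\end{ex}

\section{Quadrics}

In this section $d=2$. The lower bound is proved for all quadratic forms
at once, so that we can argue by induction.

\begin{prop} \label{rank}
Let $g$ be a quadratic form on a space $W$ of dimension $m$, and let
$L = (\ell_0,\ldots,\ell_m)$ span $W^*$ and have sum zero. Then
$q(g,L) \geq {\rm rank}(g)$.
\end{prop}

\begin{proof}
The case $m=0$ is trivial. Let $m \geq 1$. Any $m$ of the forms are a basis
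of $W^*$, and their restrictions to the kernel of the remaining form
satisfy the hypothesis. If $g$ is degenerate, choose $\ell_i$ not vanishing
on its radical. The restriction to $\ell_i=0$ has the same rank, and
(\ref{delres}) gives the claim.

Suppose that $g$ is nondegenerate. Restriction to a hyperplane lowers the
rank by at most two, and $q$ is even. By (\ref{delres}), it suffices to
find $i$ with $q(g,L \setminus \ell_i) \neq 0$. This is clear for $m=1$,
so let $m \geq 2$.

Let $M$ be the Gram matrix of $L$ with respect to the dual form of $g$.
Its kernel is spanned by $(1,\ldots,1)$. Let $\Gamma$ be the graph,
possibly with loops, that has an edge $jk$ whenever $M_{jk} \neq 0$.
The indicator vector of a component of $\Gamma$ lies in the kernel of $M$.
So does that of either side of a bipartition. Hence $\Gamma$ is connected
and not bipartite. Let $C$ be a shortest odd cycle, where a loop has length
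one. If $C$ contained every vertex, then $\Gamma$ would equal $C$, and
$\det M$ would be twice the product of the entries along $C$. This is
impossible since $M$ is singular. Choose a vertex $i$ at maximal distance
from $C$. Then $\Gamma \setminus i$ is connected and contains $C$.

Use the $\ell_j$ with $j \neq i$ as coordinates. The hypersurface $\{g=1\}$
in their torus is smooth and irreducible. If $q(g,L \setminus \ell_i)=0$,
then by (E2) it is invariant under a one-parameter subgroup with weight
vector $w \neq 0$. This subgroup scales the polynomial $g-1$, and the
constant term shows that it fixes $g$. It then fixes the dual form, so
$w_j+w_k=0$ for every edge $jk$ of $\Gamma \setminus i$. On a connected
graph with an odd cycle this forces $w=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{quadrics}]
Propositions \ref{euler} and \ref{rank} give $2(\ML(V)+1) \geq n+1$ for
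every smooth quadric $V$. This says that $\ML(V) \geq \lfloor n/2 \rfloor$.

For the converse, name the probabilities $x_1,\ldots,x_k,y_1,\ldots,y_k,z$
if $n=2k$, with one more probability $w$ if $n=2k+1$. In these two cases
we take
$$ g_k \,= \sum_{1 \leq i \leq j \leq k} \! x_iy_j \,-\, \frac{z^2}{4}
\qquad \hbox{and} \qquad
g_k \,= \sum_{1 \leq i \leq j \leq k} \! x_iy_j \,-\, zw . $$
For $k \geq 1$, these quadrics are smooth and meet the open simplex. For
$k=1$ they are the Hardy-Weinberg curve and the $2 \times 2$ independence
model. Write $q_k = q(g_k,\mathcal{A})$. We must show that $q_k = 2k+2$.
In both cases $q_0=2$. Applying (\ref{delres}) to $x_1$ and then to $y_1$
gives
$$ q_k \,\,=\,\, q(g_k,\mathcal{A} \setminus x_1) \,+\,
q(g_k|_{x_1=0},\mathcal{A} \setminus \{x_1,y_1\}) \,+\, q_{k-1}. $$
In the second term, the remaining linear forms are coordinates, and the
quadratic form does not involve the coordinate $p_+$. That term is zero.

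It remains to show that the first term is $2$. Put $Y_i = y_1+\cdots+y_i$.
After eliminating $x_1$, we have
$g_k = p_+Y_k - \sum_{i=2}^k x_iY_{i-1} - h$, where
$$ h = (Y_k+z/2)^2 \qquad \hbox{or} \qquad h = w(Y_k+z)+Y_k(Y_k+z). $$
Consider an equation $v\ell+f=1$ on $\cc^* \times U$, where $v$ is the
coordinate on $\cc^*$, the set $U$ is the complement of a nonempty
central arrangement, and $\ell,f$ are a linear and a quadratic form on $U$.
Projection to $U$ shows that its solution set has Euler characteristic
$$ \chi(U \cap \{\ell \neq 0,\, f \neq 1\}) \,\,=\,\,
-\chi(U \cap \{\ell \neq 0,\, f=1\}). $$
We use this rule to eliminate $p_+,x_2,\ldots,x_k$, and $w$ if present.
What is left is a double cover of the open set in $\pp^k$ where all $y_i$,
all $Y_i$, $z$ and $Y_k+cz$ are nonzero. Here $c=1/2$ or $c=1$. The ratios
$Y_1/Y_2,\ldots,Y_{k-1}/Y_k$ and $Y_k/(Y_k+cz)$ identify that open set with
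$(\cc \setminus \{0,1\})^k$. So the first term has absolute value $2$, and
it is nonnegative.
\end{proof}

\section{Legendre Transforms}

From now on $d \geq 3$. If $g$ defines a smooth hypersurface, then
$\nabla g$ is a finite map of degree $a^N$, and
$|p| \leq C|\nabla g(p)|^{1/a}$ for some constant $C$. The Legendre
transform of $g$ is the multivalued function
$G(y) = \langle y,p \rangle - g(p)$, where $y = \nabla g(p)$. Its gradient
is $p$. This motivates the next definition. We write $y = (y_i)_{i \in I}$
for a finite set $I$.

\begin{df}
A {\em front} is an irreducible polynomial $F(y,t)$ which is monic in $t$,
homogeneous for the weights $\deg y_i = a$ and $\deg t = d$, and whose
roots $t=G(y)$ satisfy $|\nabla G(y)| \leq C|y|^{1/a}$ off the
discriminant, for some constant $C$.
\end{df}

The degree of a front in one variable can drop when another variable is
set to zero. The total of these drops is small.

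\begin{lem} \label{drop}
Let $F$ be a product of fronts, of degree $R$ in $t$. Fix $i \in I$, and
put $e = \deg_{y_i} F$ and $e_j = \deg_{y_i}(F|_{y_j=0})$. Then
$\,\sum_{j \neq i}(e-e_j) \leq R/a^2$.
\end{lem}

\begin{proof}
All degrees are additive, so we may assume that $F$ is a front and $e>0$.
Let $c \cdot y_i^e\, t^{R-r}$ be the leading term of $F$ when terms are
ordered first by degree in $y_i$ and then by degree in $t$. Here $c$ is a
form of degree $dr/a-e$ in the remaining variables. Let $o_j$ be the
exponent of the largest power of $y_j$ that divides $c$. Since
$\sum_j o_j \leq \deg c$, it suffices to prove
\begin{equation}
\label{two}
\deg c \,\leq\, R/a \qquad \hbox{and} \qquad e-e_j \,\leq\, o_j/a .
\end{equation}

For the first inequality, give generic values to the $y_j$ with $j \neq i$,
and expand the roots $G_1,\ldots,G_R$ in Puiseux series at $y_i=\infty$.
Comparing leading terms in $F = \prod_b (t-G_b)$ shows that exactly $r$ of
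the leading exponents $\beta_b$ are positive, and that these sum to $e$.
The product $\Pi = \prod_b \partial G_b/\partial y_i$ is a locally bounded
rational function on $\cc^I$, hence a polynomial. It is nonzero because
$F$ does not divide $\partial F/\partial y_i$. In particular, $\Pi$ does
not tend to zero as $y_i \to \infty$. A factor with $\beta_b>0$ is
$O(|y_i|^{\beta_b-1})$, and every other factor is $O(|y_i|^{1/a})$. Thus
$$ 0 \,\,\leq\,\, e-r+(R-r)/a \,\,=\,\, R/a - \deg c . $$

For the second inequality, substitute $y_i = s^a$ and $y_j = w/s$, and give
generic values to $w$, $t$ and the other variables. Since $F$ has a term
with exponents $e$ and $o_j$ in $y_i$ and $y_j$, it becomes a Laurent
polynomial in $s$ of degree at least $ae-o_j$. Let $y'$ be obtained from
$y$ by setting $y_j=0$, and let $s \to \infty$. The segment from $y$ to
$y'$ has length $O(1/|s|)$, and near it the gradients of the roots are
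$O(|s|)$. We can perturb the segment off the discriminant, and the roots
vary continuously. Hence the roots at $y$ and at $y'$ can be matched so
that their differences stay bounded. This gives
$$ |F(y,t)| \,\,\leq\,\, C_1 \prod_{b=1}^R \max(1,|G_b(y')|)
\,\,\leq\,\, C_2\, |s|^{ae_j}. $$
The last step is Landau's inequality: the product is at most the Euclidean
norm of the coefficient vector of the monic polynomial $F(y',\cdot)$.
We conclude that $ae-o_j \leq ae_j$, which completes the proof of
(\ref{two}).
\end{proof}

\section{The Lower Bound in Higher Degree}

By Proposition \ref{euler} and the identity $a^2-1 = d(a-1)$, the following
result implies the lower bound in Theorem \ref{main}.

\begin{thm} \label{toric}
If $g$ defines a smooth hypersurface of degree $d \geq 3$ in $\pp^n$, then
$$ q(g,\mathcal{B}) \,\,\geq\,\, a^{n+1}(1-a^{-2})^{n}. $$
\end{thm}

By \cite[Theorem 1.1]{FMS}, the number $q(g,\mathcal{B})/d$ is the degree
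of the toric polar map $p \mapsto (p_i\,\partial g/\partial p_i)_i$. That
degree therefore obeys the lower bound of Theorem \ref{main} as well.

The sheaves in the proof are topological versions of the exponential sums
of Deligne \cite[\S 8]{Del}. Encoding these by sheaves with an extra
variable $t$ is a known device; see \cite{KoSo}. The induction is in the
spirit of the results on data zeros in \cite{GR} and on faces of toric
models in \cite{AOW}. Its quantitative input is Lemma \ref{drop}.

We refer to \cite{BBD} for perverse sheaves and to
\cite[Chapters 5, 8--10]{KS} for the following facts. The singular support
of a perverse sheaf $P$ on a manifold is a union of conormal varieties,
which have positive multiplicities in the characteristic cycle. A
submanifold $Y$ of codimension $c$ is {\em non-characteristic} if no nonzero
conormal vector of $Y$ lies in the singular support. In that case
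$P|_Y[-c]$ is perverse, and its singular support consists of restrictions
of covectors from that of $P$. The nearby and vanishing cycle functors
$\psi$ and $\phi$ of a function are normalized to preserve perversity, and
$\phi P$ vanishes where the differential of the function avoids the
singular support.

\medskip

For $I \subset \{0,\ldots,n\}$, let $X_I = \cc^I \times \cc$, with
coordinates $(y,t)$. Let $\pi_i : X_I \rightarrow X_{I \setminus i}$ forget
$y_i$. For a constructible complex $Q$ on $X_I$ we put
$Q_j = Q|_{y_j=0}[-1]$, and we define
\begin{align*}
E(Q) &\,=\, \chi\bigl((\cc^*)^I \times (\cc \setminus \{t_0\}),\,Q\bigr),\\
R(Q) &\,=\, (-1)^{|I|}\,
\chi\bigl(\{y\} \times (\cc \setminus \{t_0\}),\,Q\bigr),
\end{align*}
where $y$ and $t_0$ are generic. Both numbers are additive in $Q$, and they
agree if $I = \emptyset$. Suppose that $Q$ is perverse. Then $E(Q) \geq 0$
by (E2). Also $R(Q) \geq 0$, since it is the total dimension of the
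vanishing cycles of $Q$ on a generic vertical line $\{y\} \times \cc$.
We call $Q$ {\em constant along $i$} if $Q \simeq \pi_i^*B[1]$ for a
perverse sheaf $B$.

\begin{lem} \label{mono}
If $P$ is a simple perverse sheaf on $X_I$ that is not constant along $i$,
then the derived direct image $\pi_{i!}P$ is perverse, and
$E(P) \geq E(P_i)$.
\end{lem}

\begin{proof}
The map $\pi_i$ is affine with one-dimensional fibers, so $\pi_{i!}P$ lies
in perverse degrees $0$ and $1$ \cite[4.1.2, 4.2.4]{BBD}. Suppose that
$B = \pH^1(\pi_{i!}P)$ is nonzero. By adjunction there is a nonzero map
$P \rightarrow \pi_i^!B[-1] = \pi_i^*B[1]$, which is injective since $P$ is
simple. A subobject of $\pi_i^*B[1]$ is constant along $i$
\cite[4.2.6]{BBD}, a contradiction. So $\pi_{i!}P$ is perverse, and
additivity gives $E(P)-E(P_i) = E(\pi_{i!}P) \geq 0$.
\end{proof}

We now attach sheaves to $g$. Extend $y \in \cc^I$ by zeros to $\cc^N$,
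and let
$$ W_I \,=\, \bigl\{\, (y,t,(p:z)) \in X_I \times \pp^N \,:\,
g(p) - z^{a}\langle y,p \rangle + tz^d = 0 \,\bigr\}. $$
Along $z=0$, the variety $W_I$ is smooth and the projection
$f : W_I \rightarrow X_I$ is a submersion, because $\nabla g(p) \neq 0$
there. The chart $z=1$ is the graph of $t = \langle y,p \rangle - g(p)$.
Thus $W_I$ is smooth of dimension $|I|+N$. Let $K_I$ be the derived direct
image of $\cc[|I|+N]$ under $f$. By the Decomposition Theorem
\cite[6.2.5]{BBD}, it is a direct sum of shifts of simple perverse sheaves.
By proper base change, $(K_I)_j = K_{I \setminus j}$.

A covector $\eta\,dy+\tau\,dt$ in the singular support of $K_I$ pulls back
to zero at some point of $W_I$ \cite[5.4.4]{KS}. In the chart $z=1$, its
pullback is $(\eta+\tau p_I)\,dy + \tau(y-\nabla g(p))\,dp$, where
$p_I = (p_i)_{i \in I}$. Hence every nonzero covector in the singular
support satisfies
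\begin{equation}
\label{ss}
\tau \neq 0, \quad y = \nabla g(p), \quad t = a\,g(p), \quad
\eta = -\tau p_I \qquad \hbox{for some } p \in \cc^N .
\end{equation}
The set $\Sigma_I$ of points $(y,t)$ in (\ref{ss}) is weighted homogeneous
and finite over $\cc^I$. Since $\tau \neq 0$, the singular support contains
no conormal variety of a subvariety of codimension two or more. It consists
of the zero section and conormal varieties of hypersurface components of
$\Sigma_I$. These are defined by fronts, because
$|\eta/\tau| \leq |p| \leq C|y|^{1/a}$.

A perverse direct summand $P$ of $K_I$ will be called {\em admissible}.
Let $F_P$ be the product of the fronts in its characteristic cycle, with
their multiplicities. Then $R(P) = \deg_t F_P$.

\begin{lem} \label{restrict}
Let $P$ be admissible on $X_I$ and let $j \in I$. Then $P_j$ is admissible,
and hence semisimple, and $R(P_j) = R(P)$. If $i \in I \setminus j$ and
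$Q = \pi_{i!}P$, then
$$ R(Q)-R(Q_j) \,\,=\,\, \deg_{y_i} F_P - \deg_{y_i}(F_P|_{y_j=0}). $$
\end{lem}

\begin{proof}
By (\ref{ss}), $\Lambda \times \cc$ is non-characteristic for every affine
subspace $\Lambda \subset \cc^I$. In particular, $P_j$ is perverse, and it
is a summand of $K_{I \setminus j}$. Let $r$ be the generic rank of $P$,
and let $\nu(y,t)$ be the multiplicity of $t$ as a root of $F_P(y,\cdot)$.
We claim that the stalks of $P$ satisfy
\begin{equation}
\label{stalk}
(-1)^{|I|+1}\chi(P_{(y,t)}) \,\,=\,\, r - \nu(y,t)
\qquad \hbox{for all } (y,t) \in X_I .
\end{equation}
For generic $y$, this is the definition of the multiplicities in the
characteristic cycle. For arbitrary $y$, restrict $P$ to
$\Lambda \times \cc$, where $\Lambda$ is a generic line through $y$. The
coordinate on $\Lambda$ has no vanishing cycles, again because
$\tau \neq 0$. So $\chi(P_{(y,t)}) = \chi(\{y'\} \times D,P)$ for a small
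disc $D$ around $t$ and a generic $y' \in \Lambda$ near $y$. The polynomial
$F_P(y',\cdot)$ has $\nu(y,t)$ roots in $D$, and (\ref{stalk}) follows.

The integral of $r-\nu$ with respect to the Euler characteristic is
$r-R(P)$ on every vertical line. This implies $R(P_j)=R(P)$. Next, fix all
coordinates other than $y_i$ and $t$, and let $\delta$ be the degree in
$y_i$ of $F_P$ on the resulting plane. The integral over the plane is
$r-R(P)$. A generic line $t=t_0$ meets the reduced curve $\{F_P=0\}$ only at
smooth points where the tangent is neither horizontal nor vertical. At such
points the root multiplicities in $t$ and in $y_i$ agree, so the integral
over the line is $r-\delta$. The integral over its complement is therefore
$\delta-R(P)$. This number is $R(Q)$ for a generic plane, and it is
$R(Q_j)$ for a generic plane in $\{y_j=0\}$.
\end{proof}

We call $P$ {\em good} if it is admissible, simple, and not constant along
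any $i \in I$. Lemma \ref{mono} applies to good sheaves, but their
restrictions can have summands that are not good. We now bound those
summands.

\begin{lem} \label{loss}
Let $P$ be good on $X_I$ and fix $i \in I$. For $j \neq i$, let $B_{ij}$ be
the sum of the simple summands of $P_j$ that are constant along $i$. Then
$$ \sum_{j \neq i} R(B_{ij}) \,\,\leq\,\, R(P)/a^2. $$
\end{lem}

\begin{proof}
Fix $j$, and write $P_j = A \oplus B_{ij}$ and $B_{ij} = \pi_i^*B[1]$, so
that $R(B_{ij}) = R(B)$. By Lemma \ref{mono}, both $Q = \pi_{i!}P$ and
$\pi_{i!}A$ are perverse. Base change gives
$$ Q_j \,\,=\,\, \pi_{i!}A \,\oplus\, B[-1]. $$
The triangle $Q_j \rightarrow \psi Q \rightarrow \phi Q$ for the function
$y_j$ shows that $\pH^0(Q_j) = \pi_{i!}A$ embeds in $\psi Q$. Hence
$R(\pi_{i!}A) \leq R(\psi Q)$.

We also have $R(\psi Q) \leq R(Q)$. To see this, give generic values to all
coordinates other than $y_j$ and $t$. Such a restriction commutes with
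$\psi$. In the resulting plane, the Milnor fiber at $(0,t)$ is a small disc
$\{\varepsilon\} \times D$. So the dimension of the vanishing cycles of
$\psi Q$ at $t$ is the total dimension of those of $Q$ on that disc.
Summing over $t$ gives at most the total on the line $y_j=\varepsilon$,
which is $R(Q)$.

It follows that $R(B_{ij}) = R(\pi_{i!}A)-R(Q_j) \leq R(Q)-R(Q_j)$. We now
sum over $j$ and apply Lemmas \ref{restrict} and \ref{drop}.
\end{proof}

\begin{prop} \label{induction}
If $P$ is good on $X_I$ and $I \neq \emptyset$, then
$$ E(P) \,\,\geq\,\, (1-a^{-2})^{|I|-1}R(P). $$
\end{prop}

\begin{proof}
If $I = \{j\}$, then $E(P) \geq E(P_j) = R(P_j) = R(P)$ by Lemmas
\ref{mono} and \ref{restrict}. Let $|I| \geq 2$. Summing Lemma \ref{loss}
over $i$ and averaging over $j$, we find an index $j$ with
$\sum_{i \neq j} R(B_{ij}) \leq R(P)/a^2$. Since $R(P_j)=R(P)$, the values
of $R$ on the good summands of $P_j$ add up to at least $(1-a^{-2})R(P)$.
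We apply the induction hypothesis to these summands. The other summands
have $E \geq 0$, and $E(P) \geq E(P_j)$ by Lemma \ref{mono}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{toric}]
Take $I = \{0,\ldots,n\}$, and write $K=K_I$ and $P = \pH^0(K)$. Over a
generic vertical line, $f$ is a proper map from a smooth variety. Its
critical points are the $a^N$ solutions of $\nabla g(p)=y$, and they are
nondegenerate. The vanishing cycles of $K$ on that line thus come from
$P$ alone, and $R(P)=a^N$. The other perverse cohomology sheaves have $R=0$,
so their singular supports lie in the zero section. They are shifted local
systems and have $E=0$. Hence $E(K)=E(P)$.

The hypersurface $\Sigma_I$ is irreducible, being an image of $\cc^N$.
No coordinate $\eta_i = -\tau p_i$ vanishes identically on its conormal
variety. On the other hand, $\eta_i$ vanishes on the singular support of any
sheaf that is constant along $i$. So every simple summand of $P$ with $R>0$
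is good, and Proposition \ref{induction} gives
$$ E(K) \,\,\geq\,\, (1-a^{-2})^{n} a^{n+1}. $$

It remains to compute $E(K)$. It is the Euler characteristic of the
preimage of $(\cc^*)^N \times (\cc \setminus \{t_0\})$ in $W_I$. The part
with $z=0$ has a torus as a factor and contributes nothing. The rest is
$$ \bigl\{\, (y,p) \in (\cc^*)^N \times \cc^N \,:\,
\langle y,p \rangle \neq g(p)+t_0 \,\bigr\}. $$
Consider its fiber over $p$. If some $p_i$ is zero, or if $g(p)=-t_0$, then
$\cc^*$ acts freely on the fiber, and its Euler characteristic is zero.
Otherwise the fiber is the complement of $N+2$ hyperplanes in general
position in $\pp^N$, and its Euler characteristic is $(-1)^N$. Therefore
\[ E(K) \,=\, (-1)^N\chi\bigl((\cc^*)^N \setminus \{g=-t_0\}\bigr)
\,=\, q(g,\mathcal{B}). \qedhere \]
\end{proof}

Two questions remain open. The first concerns the gap in Theorem
\ref{main}, and the second the full generality of \cite[Theorem 5]{HKS}.

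\begin{pr}
For fixed $d \geq 3$, does $\mu(n,d)^{1/n}$ tend to $d-1$ as
$n \rightarrow \infty$?
\end{pr}

\begin{pr}
Fix degrees $d_1,\ldots,d_r \geq 2$, not all equal to two. Does the least
ML degree of a smooth complete intersection of these degrees in $\pp^n$
grow exponentially with $n$?
\end{pr}

\end{document}
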